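# Decentralized Restless Bandit with Many Players: The Cost of Decentralization Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restless multi-armed bandits shared by many players. The arms are independent finite Markov chains, each player sees only the arm she plays, and players on the same arm collide. With i.i.d. or rested arms, such players are known to match the long-run reward of a central controller. We show that with restless arms no algorithm can tell whether they do, even when the dynamics are known. For an absolute constant $\epsilon_0>0$, it is undecidable whether some network size admits a decentralized policy with zero regret, or every policy at every size loses $\epsilon_0$ per player per slot. Hence the per-player value of a large network cannot be approximated within an absolute constant, and Whittle's relaxation has no decentralized counterpart. The value remains uncomputable for identical stationary arms with positive transition probabilities.

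## I. Introduction

### A. The Restless MAB with a Central Controller

In the restless multi-armed bandit (MAB), $N$ independent Markovian arms keep evolving while a controller activates $M$ of them per slot [1]. Exact optimization is PSPACE-hard [2]. The usual remedy is to let $M$ and $N$ grow in proportion. The limiting reward per play is then given by Whittle's relaxation, a linear program that enforces the budget only in expectation. This holds over any finite horizon [3] and, under ergodicity conditions, for the long-run average [4], [5].

When states are seen only on the arm played, a single player also has a constant-factor approximation for bursty two-state arms [6]. She can learn unknown dynamics with $\tilde O(\sqrt t)$ regret against the optimal dynamic policy [7].

### B. Decentralized MAB with Multiple Players

In the decentralized MAB, the $M$ plays belong to separate players who do not pool their observations. With i.i.d. arms this costs little. Logarithmic regret is attainable [8], [9], and so is the centralized leading constant when collisions are sensed [10]. Regret $\tilde O(\sqrt t)$ is attainable with no collisions at all [11].

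Liu, Liu and Zhao [12] studied the restless version. They obtained logarithmic regret against constantly playing the $M$ arms with the best stationary means. This benchmark is essentially optimal when unplayed arms are frozen. Otherwise it can be far from optimal, and they left the strict benchmark aside because of [2]. That leaves a basic question: how much of the true centralized optimum can decentralized players collect? Since the centralized problem becomes easy in large networks, one might expect an answer there.

### C. Main Results

We show that this question has no algorithmic answer, even approximately. We construct networks in which the centralized optimum is explicit, yet it is undecidable whether decentralization costs nothing or a fixed amount per player per slot (Theorem 1). Consequently, no computable hierarchy of relaxations converges to the decentralized value, and no computable cluster size is always nearly optimal. Over a finite horizon, the fixed gap persists under the assumptions of [12], including reversibility. In the setting of [4], with identical ergodic arms and average reward, the value is still uncomputable (Theorem 2).

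The reason is that players can coordinate by watching the same arms. The team must therefore decide who shares which arms with whom, and the best pattern can be a finite graph of uncomputable size.

Earlier hardness results have other causes. Decentralized control is NEXP-complete over a finite horizon [13], and partially observed control is undecidable over an infinite one [14]. Both results use dynamics that respond to the actions. Our arms ignore the players, and the players interact only through collisions. In Theorem 1, every fixed network size can be solved by enumeration.

Our starting point is the theorem on tailored nonlocal games with which Bowen, Chapman, Lubotzky and Vidick refuted the Aldous–Lyons conjecture [15], [16], strengthening $\mathrm{MIP}^*=\mathrm{RE}$ [17]. Their undecidable tests on permutations have recently been applied to quantum capacity [18]. The gap in those tests depends on the instance, so we derive a version with a single constraint shape and an absolute gap (Theorem 3). That step adapts linearity testing [19], the long code [20], their operator analyses [21], [22], and expander replacement [23].

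**Notation.** Constants in $O(\cdot)$ are absolute. For square matrices, $\tau$ is the normalized trace, $\|X\|^2=\tau(X^*X)$ and $\|X\|_1=\tau(|X|)$.

## II. Problem Formulation

There are $M$ players and $N$ independent arms. Each arm is an irreducible finite Markov chain with a given initial distribution and a reward in $[0,1]$ for each state. It makes one transition per slot, whether played or not. This is a special case of the endogenous model of [12].

In each slot, every player chooses an arm. She then observes its state and one bit indicating whether she collided. Colliding players either share the reward or receive nothing. Our results hold under both conflict models, with or without the collision bit.

A *centralized* policy may use all past observations. In a *decentralized* policy, each player uses only her own past observations and a shared random seed. The players know the model, have identities, and may agree on anything beforehand. Let $V^c(t)$ and $V^d(t)$ be the optimal expected total rewards over $t$ slots. The smallest strict regret is
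$$r(t)=V^c(t)-V^d(t).$$
Lower bounds on $r(t)$ also apply when the dynamics must be learned.

A *profile* consists of an integer $M_0$ and a list of arms with rational data. Its network of *scale* $n$ has $M=M_0n$ players and $n$ independent copies of each listed arm. Define
$$\mu^d(n)=\liminf_{t\to\infty}\frac{V^d(t)}{Mt},\qquad \mu^d=\lim_{n\to\infty}\mu^d(n)=\sup_n\mu^d(n).$$
The limit exists and equals the supremum because disjoint networks can run side by side, which makes $n\mu^d(n)$ superadditive. Define $\mu^c$ in the same way.

## III. Networks That Test Matchings

A *matching* on a finite set $\Omega$ is a permutation that is its own inverse and has no fixed point. A *matching system* is a set of variables with a list of $m$ constraints, each a quadruple $(a,b,c,s)$ of variables. An assignment of matchings on a common set $\Omega$ satisfies this constraint at $z\in\Omega$ if
$$abz=cz\qquad\text{and}\qquad sz\in\{az,bz\}. \tag{1}$$
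Its *error* is the fraction of (constraint, point) pairs at which (1) fails. If (1) holds everywhere, then $a$ and $b$ commute, $\Omega$ splits into four-point blocks $\{z,az,bz,cz\}$, and $s$ equals $a$ or $b$ on each block.

Fix a system in which each variable occurs at least once and $O(1)$ times. We build a network with $M=4n$ players. It has $M$ *neutral* arms of constant reward $1/2$. Every other arm is *on* (reward 1) or *off* (reward 0), and repeats independent *runs* of $T$ slots. A run has three ingredients.

- *Visits* are the slots at which the arm may be on.
- *Fuses* are independent bits, each *blown* with probability $\delta\le 1/2$. A fuse is drawn at a specified slot and *guards* specified later visits.
- *Coins* are independent fair bits drawn at specified slots. A visit may require a given value of an earlier coin. It is *due* if this requirement, if any, is met.

The state consists of the position in the run and all bits drawn so far in the run. The arm is on exactly at the due visits with no blown guard.

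The first $k$ visits of an arm are *open*, meaning unguarded. A *main fuse*, drawn at the first visit, guards all remaining visits. We use *threads* ($k=1$), *pair arms* ($k=2$) and *block arms* ($k=4$).

- Each variable $v$ has $2n$ pair arms and two families $v^+,v^-$ of $2n$ threads each.
- Each constraint has $n$ block arms and six families $1,2,3,4,2',3'$ of $n$ threads each.

Fig. 1 lists all visits. It gives $46m\le T\le66m$. There are $O(MT)$ arms, each with $O(1)$ fuses.

---

**Stage 1 (enrollment).** Each variable $v$ gets three slots, with visits of:

1. threads $v^+$ and $v^-$;
2. its pair arms and threads $v^+$;
3. its pair arms and threads $v^-$.

Each constraint gets one slot for its threads $1,2,3,4$, one for its threads $1,2',3',4$, and four for its block arms.

**Stage 2 (briefing).** Each variable gets two slots, both visits of its pair arms. In the first, each pair arm draws one coin for every test of that variable.

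**Stage 3 (tests).** Each constraint $(a,b,c,s)$ has eight tests. A test is a variable together with an ordering $(r_1,r_2,r_3,r_4)$ of four thread families.

| Variable | Orderings |
|---|---|
| $a$ | $(1,2,3,4)$ and $(3,4,1,2)$ |
| $b$ | $(1,3,2,4)$ and $(2,4,1,3)$ |
| $c$ | $(1,4,2,3)$ and $(2,3,1,4)$ |
| $s$ | $(1,2',3',4)$ and $(3',4,1,2')$ |

A test takes five consecutive slots. It uses the pair arms of its variable, and the block arms and threads of its constraint.

| Slot | Visits |
|---|---|
| T1 | block arms; threads $r_2,r_3,r_4$ |
| T2 | block arms; threads $r_1,r_3,r_4$ |
| T3 | pair arms with coin 0; threads $r_2,r_4$ |
| T4 | pair arms with coin 1; threads $r_1,r_3$ |
| T5 | block arms; pair arms |

Each visit at T5 is guarded by an extra fuse, drawn at T1 for a block arm and at T3 for a pair arm.

*Fig. 1. The slots of one run.*

---

Fuses make it costly to serve an arm without having seen it earlier. Each arm therefore stays with the players who enrolled in it, and the pair arms of a variable define a matching of the players. In a test, a block arm needs one of two particular players at T5. If these two share a pair arm, its coin occupies exactly one of them. If they do not, independent coins may occupy both.

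### A. Eliminate the Common Phase

The arms above are periodic and start together. We now modify them to obtain identical, stationary, aperiodic arms.

Stretch a run to phases $0,\dots,L-1$, where $L=2^{2T+1}$. Everything that happened at slot $t$ now happens at phase $2^{2t-1}$. Each visit there is followed by an *echo* at phase $2^{2t}$. The echo is a visit with the same coin requirement and guards, plus a new fuse drawn at phase $2^{2t-1}$. Neutral arms get a phase counter. A *clock* is a thread with visits at all phases except $2,4,\dots,2^{2T}$.

A *bundle* consists of the stretched arms of the scale-one network and four clocks. Call these $\kappa$ arms its *entries*. Let $P_0$ be the transition matrix on the disjoint union of their state spaces. Let $\pi$ be the stationary distribution that gives each entry weight $1/\kappa$. Set
$$P(x,y)=(1-\eta)P_0(x,y)+\eta\,\pi(y). \tag{2}$$
Thus an arm is *reset* with probability $\eta$ per slot. The matrix $P$ is positive and has stationary distribution $\pi$. The new profile has four players and $\kappa$ copies of this chain, started from $\pi$.

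## IV. The Undecidable Regret of Decentralized Policies

**Theorem 1.** *There are an absolute constant $\epsilon_0>0$ and an algorithm that maps each Turing machine to a profile with rewards in $\{0,\frac12,1\}$, an integer $T$ and a rational $U$, with the following properties. All arms restart every $T$ slots. For every multiple $t$ of $T$, we have $V^c(t)=UMt$ at every scale, and:*

1. *If the machine halts, then $r(t)=0$ at all multiples of some scale $n_0$. One collision-free policy achieves this for all such $t$. In particular, $\mu^d=\mu^c$.*
2. *If it does not halt, then $r(t)\ge\epsilon_0Mt$ at every scale. In particular, $\mu^d\le\mu^c-\epsilon_0$.*

*Proof.* See Appendix A. ∎

**Corollary 1.**

1. *No algorithm approximates $\mu^d$ within $\epsilon_0/3$.*
2. *For any algorithm that lists upper bounds on $\mu^d$, there is a profile on which all of them are at least $\mu^d+\epsilon_0$.*
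3. *No computable function of the profile bounds the least $n$ with $\mu^d(n)\ge\mu^d-\epsilon_0/2$.*

*Proof.* Use the profiles of Theorem 1. An approximation would decide halting. If the second claim failed, waiting for a bound below $U$ would recognize the nonhalting machines. For the third, runs are independent, so $\mu^d(n)=V^d(T)/(MT)$. This is computable by enumerating deterministic policies, so a computable bound on $n$ would decide halting. ∎

**Corollary 2.** *Given a profile and a horizon $T$, it is undecidable whether $\lim_n r(T)/(MT)$ is below $\epsilon_0/3$ or above $2\epsilon_0/3$. This holds even for irreducible, aperiodic, reversible arms whose states carry distinct positive rewards.*

*Proof.* See the end of Appendix A. ∎

The next theorem treats the long-run reward of identical ergodic arms. Here the gap depends on the instance.

**Theorem 2.** *An algorithm maps each Turing machine to rationals $U,\gamma>0$ and a profile of identical stationary arms with a positive transition matrix, such that $U-\gamma\le\mu^c\le U$ and*
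$$\mu^d\ge U-\gamma\ \text{ if the machine halts},\qquad \mu^d\le U-3\gamma\ \text{ otherwise}.$$
*Hence neither $\mu^d$ nor $\mu^c-\mu^d$ can be computed to a prescribed accuracy for such profiles.*

*Proof.* See Appendix B. ∎

Both theorems apply Section III to the systems provided by the following result.

**Theorem 3.** *There are an absolute constant $c_0>0$ and an algorithm that maps each Turing machine to a matching system in which every variable occurs $O(1)$ times. If the machine halts, some assignment has error zero. Otherwise every assignment, on every finite set, has error at least $c_0$.*

*Proof.* See Appendix C. ∎

## V. Conclusion

Taking many arms and many players simplifies the centralized restless bandit, but it makes the decentralized problem undecidable. A general theory of strict regret for decentralized players must therefore restrict the arms, fix the network size, or accept a constant loss. Our arms are designed for the reduction, and we have not estimated $\epsilon_0$. The proofs do not cover two-state arms or the long-run reward of reversible arms. We also do not know whether the gap in Theorem 2 can be made absolute.

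## Appendix A. Proof of Theorem 1

Define the *loss* of a slot as
$$\frac M2+\frac12\,\#\{\text{arms that are on}\}-\text{total reward}.$$
An arm chosen by $k$ players contributes $k/2+\frac12\mathbb 1\{\text{on}\}$ minus the reward collected from it. This contribution is nonnegative. It is $1/2$ for an unplayed arm that is on, $k/2$ for an arm that is off, and at least $k/4$ when $k\ge2$. Any nonzero contribution is at least $1/2$.

Let $U$ be the expected reward per player per slot, over a run, that corresponds to zero loss. It is an explicit rational that does not depend on $n$.

### Policies with zero loss

At most $M$ arms have a visit in any slot. Whether an arm is on is determined by the states it displayed when it was previously on. A central controller can therefore play exactly the arms that are on and put the remaining players on distinct neutral arms. Thus $V^c(t)=UMt$. We let it do so separately in $n$ groups of four players.

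Suppose the system has an assignment of error zero on $\Omega$, and write $|\Omega|=4n_0$. Identify the players with $\Omega$ and give each her own neutral arm.

- For each variable $v$, give each matched pair a pair arm. One partner also takes a $v^+$ thread and the other a $v^-$ thread.
- For each constraint, give each block $\{z,az,bz,cz\}$ a block arm. Its players take threads $1,2,3,4$ in this order. Player $sz$ also takes a thread $2'$, and the other of $az,bz$ takes a thread $3'$.

A player plays her threads whenever they are on. Every holder of an arm plays one of its open visits, and so sees its main fuse. If that fuse is intact, the two holders of a pair arm play one briefing visit each, and so see its coins.

In a test, the variable matches $r_1$ with $r_2$ and $r_3$ with $r_4$ inside each block. The players holding $r_1$ and $r_2$ serve the block arm at T1 and T2. Each pair arm is served at T3 or T4 by the partner whose thread has no visit then, and by the same partner at T5. The block arm is served at T5 by whichever of its $r_1,r_2$ players did not serve their common pair arm. If that pair arm's main fuse is blown, the $r_1$ player does it.

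Each player has seen all bits relevant to her duties. She skips visits that are off and otherwise rests on her neutral arm. The loss is zero. Disjoint copies of this policy prove part 1.

Both policies ignore collisions and attach at most four players to an arm. This gives the following robustness property.

**(R)** If $d$ arms and the players attached to them behave arbitrarily, the loss per slot is at most $9d$.

Indeed, the other players act as before. At most $d$ extra arms are on, and each of at most $4d$ players loses her own reward and destroys at most one other.

### Playing an arm without having seen it

Consider a window of $W$ slots, with total loss $\ell$. A play is *blind* if it occurs at a visit guarded by a fuse drawn in the window, and the player has not played that arm from the slot of the draw through the previous slot. Let $K$ count the blind plays. The following bound allows for signalling through collisions.

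**Lemma 1.** *Every decentralized policy satisfies $\mathbb EK\le4\delta MW+20\delta^{-2}\,\mathbb E\ell$. This remains true if some arms follow arbitrary fixed trajectories and plays on them are not counted in $K$.*

*Proof.* Condition on the seed and on everything before the window. Fix a player. For $y\in\{0,1\}^W$, simulate her with the true arm states but with $y$ as her collision bits. Let $K_y$ count her blind plays. At each one, select the first unseen fuse guarding the visit, and let $Z_y$ count the selected fuses that are blown.

Given the simulated player's past, a selected fuse is blown with probability $\delta$. Since $e^{\delta/2}(1-\delta+\delta/e)\le1$, successive conditioning gives
$$\mathbb E\exp(\delta K_y/2-Z_y)\le1.$$
Average over $y$ with weights $w(y)=\delta^{2|y|}(1-\delta^2)^{W-|y|}$, where $|y|$ counts ones. Keep only the term of her actual collision string $Y$, for which the simulation is her actual play. Jensen's inequality gives
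$$\frac\delta2\,\mathbb EK_Y\le\mathbb EZ_Y+\mathbb E\ln\frac1{w(Y)}\le\mathbb EZ_Y+2\ln(1/\delta)\,\mathbb E|Y|+2\delta^2W.$$
Summed over players, $Z_Y$ is at most $2\ell$, because it counts plays on arms that are off. The sum of $|Y|$ is at most $4\ell$. The lemma follows. ∎

### Recovering the matchings

Call a non-neutral arm *good* in a run if both conditions below hold, and *bad* otherwise.

- Exactly one player plays it at each due visit, and nobody plays it at other times.
- None of these plays is blind.

The *members* of a good arm are the players of its open visits. By the main fuse and induction, only members play it. Its player at T5 also played it at T1 or T2 if it is a block arm, and at T3 or T4 if it is a pair arm.

**Lemma 2.** *Suppose every assignment has error at least $c_0$. Consider any random schedule of the $M$ players whose Stage 1 is independent of the coins. Then the number $X$ of bad arms satisfies $\mathbb EX\ge c_1MT$ for an absolute $c_1>0$.*

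*Proof.* Call an arm *enrolled* if it meets the conditions for being good during Stage 1. Enrolled arms also have members.

Fix a variable $v$, and let $X_v$ count its bad arms. Its $4n$ threads have a common visit, so all but $X_v$ players are members of exactly one enrolled thread of $v$. Call a pair arm of $v$ *proper* if it is enrolled and both members hold such threads. All but $O(X_v)$ pair arms are proper. The first member of a proper arm holds $v^-$ and the second holds $v^+$. So proper arms give disjoint pairs. Extend these pairs, by a fixed rule, to a matching of all players, and assign it to $v$.

Fix constraint number $i$. Let $X_i$ count the bad arms belonging to it or to its variables. A player is *colored* if she plays enrolled threads of this constraint in both of its thread slots in Stage 1. She then has one color from $\{1,2,3,4\}$ and one from $\{1,2',3',4\}$. The two colors agree if either is $1$ or $4$. All but $2X_i$ players are colored.

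Call a block arm $\beta$ of this constraint *proper* if:

- it is enrolled;
- each of its members belongs to a proper pair arm of each of $a,b,c,s$;
- all members of those pair arms are colored.

A player is a member of at most four enrolled block arms of the constraint, so all but $O(X_i)$ of the block arms are proper. For proper $\beta$, let $\mathcal N(\beta)$ consist of $\beta$, those pair arms, and the threads coloring their members. Every arm lies in $O(1)$ of these sets.

Call a proper $\beta$ *correct* if all six colors occur among its members and, for every test, its members of colors $r_1,r_2$ are matched by the tested variable. Properness, correctness and $\mathcal N(\beta)$ depend only on Stage 1.

We claim that if a proper $\beta$ is incorrect, then some values of at most two coins force a bad arm in $\mathcal N(\beta)$.

First suppose a color is missing. It occurs as $r_1$ or $r_2$ in some test. At the corresponding slot T1 or T2, every member of $\beta$ is needed on a thread. So $\mathcal N(\beta)$ contains a bad arm whatever the coins are.

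Otherwise, the four members have distinct colors in each coloring. In some test, the members $p,p'$ of colors $r_1,r_2$ belong to different proper pair arms $\alpha,\alpha'$. There are three cases.

- Both members of $\alpha$ have colors in $\{r_1,r_3\}$. Give $\alpha$ coin 1. Then both are needed on threads when $\alpha$ is due at T4.
- Both members of $\alpha'$ have colors in $\{r_2,r_4\}$. Give $\alpha'$ coin 0, with the same effect at T3.
- Neither holds. Give $\alpha$ coin 0 and $\alpha'$ coin 1, and suppose all of $\mathcal N(\beta)$ is good. Then $p$ plays $\alpha$ at T3 and T5, while $p'$ plays $\alpha'$ at T4 and T5. But $p$ and $p'$ play $\beta$ at T1 and T2, so one of them must play $\beta$ at T5. This is a contradiction.

This proves the claim. The specified coin values have conditional probability at least $1/4$ given Stage 1. Hence the expected number of incorrect proper arms is $O(\mathbb EX_i)$.

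Now consider the correct arms $\beta$ with $\mathcal N(\beta)$ entirely good. Their expected number is $n-O(\mathbb EX_i)$. They have disjoint sets of four members, since a common member would have to play two of them in the same slot T1 or T2. On each such set, writing players by color,
$$a=(1\,2)(3\,4),\quad b=(1\,3)(2\,4),\quad c=(1\,4)(2\,3),\quad s=(1\,2')(3'\,4).$$
So (1) holds there. Constraint $i$ therefore fails at $O(\mathbb EX_i)$ points in expectation. Bounded occurrence gives $\sum_iX_i=O(X)$, and hence $c_0mM\le O(\mathbb EX)$. ∎

### The regret bound

Suppose the machine does not halt, and consider any run of a decentralized policy. A bad arm has a blown fuse, contributes to the loss, or receives a blind play. Lemmas 1 and 2 give
$$c_1MT\le\mathbb EX\le O(\delta MT)+O(\delta^{-2})\,\mathbb E\ell. \tag{3}$$
Fix a small enough absolute rational $\delta$. Then $\mathbb E\ell\ge\epsilon_0MT$ for an absolute $\epsilon_0>0$. Summing over runs proves part 2. ∎

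### Proof of Corollary 2

The states of one run form a tree, with a root added at time 0. Make the leaves absorbing. Then modify each transition so that, independently with probability $\eta$, the arm *errs*. An erring arm stays put or moves to its parent, with equal probabilities; at the root it stays put. The resulting chain is irreducible and aperiodic. It is reversible because its transition graph is a tree with loops.

An arm errs within the horizon with probability at most $T\eta$. By (R), the two zero-loss policies now have expected loss $O(\eta T^2)$ per player per slot. For the lower bound, condition on the set of erring arms and their trajectories, and count them as bad. This adds $O(\eta MT^2)$ to the right side of (3).

Finally, perturb the rewards by at most $\eta$ to make them distinct and positive. This changes each value by at most $\eta MT$. All errors are uniform in $n$ after division by $MT$, so a small computable $\eta$ suffices. ∎

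## Appendix B. Proof of Theorem 2

Use the chain (2). Zero loss corresponds to $U=\frac12+\kappa\,\pi(\text{on})/8$, which does not depend on $\eta$. Thus $\mu^d\le\mu^c\le U$. In this appendix, $C$ denotes constants computable from the matching system. They do not depend on $\delta$, $\eta$, the scale or the policy.

### The machine does not halt

Take scale $n=Ln'$. Consider a window of $3L$ slots after the first slot, with total loss $\ell$, and let $I$ be its middle $L$ slots. Extend each arm through the window by $P_0$. Its true trajectory agrees with this extension until its first reset. The extension gives the arm an entry and a *class*, namely the offset modulo $L$ of its runs from the start of $I$.

The number of arms with a given entry and class is binomial with mean $n'$. Let $\Delta$ be the sum of the absolute deviations from these means. Define good runs as before, now including echoes, but declare bad all runs of arms that are reset in the window. Let $X$ be $\Delta$ plus the number of bad runs meeting $I$. Apply Lemma 1 conditionally on the reset arms and their trajectories. This gives
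$$\mathbb EX\le C\left(\delta n+\eta n+\sqrt n+\delta^{-2}\,\mathbb E\ell\right). \tag{4}$$

*Most players keep one class.* Two overlapping good clock runs have different members. Indeed, the later run has visits in its first two slots. At least one of these is a visit of the other run, because the omitted phases are isolated and exclude $L-1$.

At each slot of $I$, therefore, all but $X$ players are members of a current good clock run. Call a player *steady* if this holds throughout $I$. All but $LX$ players are steady. The clock runs of a steady player are disjoint intervals of length $L$ covering $I$. They thus have one class $\sigma$, which we call her class.

*Classes do not mix.* Suppose a steady player plays a visit at phase $2^{2t-1}$ of a good non-clock run of class 0. She also plays its echo. Both slots must be omitted by her clock, so
$$2^{2t-1}-\sigma\equiv2^i,\qquad 2^{2t}-\sigma\equiv2^j\pmod L$$
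for some $1\le i,j\le2T$. Then $2^j-2^i\equiv2^{2t-1}$. Both sides have absolute value below $L/2$, so they are equal. This forces $i=2t-1$, and hence $\sigma=0$.

*Reduction to Lemma 2.* Select $4n'$ players, including as many as possible of those who are alone on a class-0 clock in the first slot of $I$. This omits at most $\Delta$ steady players of class 0. Select $n'$ class-0 arms of each non-clock entry, adding fictitious arms if there are too few.

Read off the selected players' actions at the phases $2^{2t-1}$ of $I$, and redirect plays on unselected arms to a neutral arm. This is a schedule for the network of Fig. 1 at scale $n'$. Its Stage 1 is independent of the coins. A selected arm is good in this schedule whenever its run is good and all its players are selected. By the two preceding paragraphs, at most $CX$ selected arms are bad. Lemma 2 gives $\mathbb EX\ge n/C$.

Combine this with (4). We can compute positive rationals $\delta,\eta_0,\gamma$ such that, for all $\eta\le\eta_0$ and all large $n$ divisible by $L$, every window has expected loss at least $3\gamma$ per player per slot. Thus $\mu^d\le U-3\gamma$.

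### The machine halts

The zero-loss policy at scale $n_0$ extends to $n_0$ aligned bundles without resets. Each player serves her own clock, and whoever plays a visit also plays its echo if it is on. Each player uses at most $T+2$ arms. Call the arms of this ideal network *positions*.

Take $k$ copies of the ideal network for each of the $L$ classes. For each $j\le n_0$, combine the positions of bundle $j$ from all $kL$ copies. Allocate to them a *pool* of $Q=\kappa kL$ real arms.

Time is divided into rounds of $H$ slots. In each round, a player first observes every arm in every pool that contains one of her positions. This takes at most $(T+2)Q$ slots. A fixed rule then assigns the arms of a pool to its positions, matching entry and class as far as possible. Each copy starts the ideal policy at its next run.

If a pool has no reset during the round, all players using it compute the same assignment. Binomial variances show that the expected number of its mismatched positions is at most $\kappa L\sqrt k=Q/\sqrt k$. The probability of a reset in the pool is at most $QH\eta$. Apply (R) to the mismatched positions and to all positions in pools with a reset. The expected loss per player per slot is at most
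$$C\left(k^{-1/2}+Q/H+QH\eta\right).$$
This bound does not involve the unknown $n_0$. Choose $k$, then $H$, then $\eta\le\eta_0$ to make it at most $\gamma$. Then $\mu^d\ge U-\gamma$.

The same argument applies to the centralized policy with $n_0=1$, whether or not the machine halts. It gives $\mu^c\ge U-\gamma$. ∎

## Appendix C. Proof of Theorem 3

### Two cited results

A *measurement* is a family of positive semidefinite matrices summing to $I$. It is *projective* if they are projections.

A *game* has a finite graph, a positive rational distribution on its edges, and disjoint finite sets $S_x$ of bits at the vertices. Each edge $e=xy$ has a set $D_e\subseteq\mathbb F_2^{S_x\cup S_y}$ of accepted answers. Put $D_x=\mathbb F_2^{S_x}$, and let $w_x$ be the restriction of an answer $w$ to $S_x$. A *strategy* consists of projective measurements $(P^x_u)_{u\in D_x}$ on a common finite-dimensional space. Its value is
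$$\mathbb E_{e=xy}\sum_{w\in D_e}\tau\big(P^x_{w_x}P^y_{w_y}\big). \tag{5}$$
The *observable* of a bit $i\in S_x$ is $\sum_u(-1)^{u(i)}P^x_u$.

In a *tailored* game, some bits are declared *readable*. Their values split each $D_e$ and $D_x$ into nonempty *fibers*, and every fiber is an affine space over $\mathbb F_2$.

**Lemma 3** ([16]; see also [15, Theorem 7.4]). *An algorithm maps each Turing machine to a tailored game with the following properties. If the machine does not halt, every strategy has value at most $1/2$. If it halts, some strategy has value 1 and has observables that are signed permutation matrices, are diagonal for readable bits, and commute whenever they belong to a common edge.*

**Lemma 4** ([24]). *If a measurement $F$ satisfies $\sum_u\tau(F_u^2)\ge1-\epsilon$, then some projective measurement $P$ on the same space satisfies $\sum_u\|F_u-P_u\|^2\le9\epsilon$.*

We also use the distance $d(E,F)=\sum_u\|E_u-F_u\|_1$ between measurements. It satisfies
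$$d(E,F)^2\le8\Big(1-\sum_u\tau(E_uF_u)\Big). \tag{6}$$
To see this, use $\|E_u-F_u\|_1\le\|\sqrt{E_u}-\sqrt{F_u}\|\,\|\sqrt{E_u}+\sqrt{F_u}\|$, the Cauchy–Schwarz inequality, and $\tau(\sqrt{E_u}\sqrt{F_u})\ge\tau(E_uF_u)$.

### The system

Take the game of Lemma 3. Let $G_e$ be the additive group of functions $D_e\to\mathbb F_2$ that are affine on every fiber. It is a direct sum over the fibers, and it contains the constant function $\mathbf 1$. Define $G_x$ likewise. For an endpoint $x$ of $e$, we also regard $k\in G_x$ as the element $w\mapsto k(w_x)$ of $G_e$. For a set $h$ of fibers, let $hf$ equal $f$ on those fibers and zero elsewhere. Write $\bar h$ for the complementary set.

The variables are:

- one variable $J$;
- $A_e(g),B_e(g),C_e(g)$ for each edge $e$ and each $g\in G_e$;
- $B_x(k)$ for each vertex $x$ and each $k\in G_x$;
- $S_e(g,g',f,f',h)$ for all $g,g',f,f'\in G_e$ and each set $h$ of fibers.

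Draw an edge $e$ from the game, and omit it from the notation. Draw $g,g',f,f',h$, an endpoint $x$, and $k\in G_x$ uniformly. Put $\tilde g=g+hf$, $\tilde g'=g'+\bar hf'$ and $S=S(g,g',f,f',h)$. Choose one of the following constraints uniformly:
$$\begin{aligned}
&\text{(C1)}\quad\big(A(g),\,B(g'),\,C(g+g'),\,S\big),\\
&\text{(C2)}\quad\big(A(\tilde g),\,B(\tilde g'),\,C(\tilde g+\tilde g'),\,S\big),\\
&\text{(C3)}\quad\big(A(g),\,B_x(k),\,C(g+k),\,A(g)\big),\\
&\text{(C4)}\quad\big(A(g),\,A(g+\mathbf 1),\,J,\,A(g)\big).
\end{aligned}$$
List the constraints with multiplicities proportional to their probabilities. We bound the number of occurrences at the end.

### The machine halts

Take the strategy of value 1. On an edge, the products $P_w=P^x_{w_x}P^y_{w_y}$ form a projective measurement supported on $D_e$. So
$$\rho(g)=\sum_{w\in D_e}(-1)^{g(w)}P_w$$
is a representation of $G_e$ with $\rho(\mathbf 1)=-I$. For $k\in G_x$, the matrix $\rho(k)$ does not depend on the edge.

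The readable observables are diagonal, so they assign a fiber to each basis vector. The span of the basis vectors of one fiber is invariant under all observables of the edge. On that span, $\rho(g)$ is a product of observables up to sign, and it depends only on the restriction of $g$ to the fiber. Hence $\rho(g)$ permutes the set $Z$ of signed basis vectors and preserves their fibers.

Let $\Omega=Z\times\mathbb F_2^2$. Let $A(g),B(g),C(g)$ act by $\rho(g)$ on $Z$, and by adding $(1,0),(0,1),(1,1)$ respectively on $\mathbb F_2^2$. Let $B_x(k)$ act by $\rho(k)$ and by adding $(0,1)$. Let $J$ change the sign in $Z$. Let $S$ act as $B(g')$ on the fibers in $h$, and as $A(g)$ on the others.

All of these are matchings. We have $B(\tilde g')=B(g')$ on the fibers in $h$, and $A(\tilde g)=A(g)$ on the others. So (C1)–(C4) hold everywhere.

### The machine does not halt

Take an assignment of error $\epsilon$, and view its matchings as symmetric permutation matrices. We build a strategy of value $1-O(\epsilon^{1/8})$. All estimates below are averaged over the random choices, including $e$ and $x$. Write $X\approx Y$ if $\mathbb E\|X-Y\|^2=O(\epsilon)$. For permutations, $\|X-Y\|^2$ is twice the fraction of points at which they differ.

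*Step 1: a measurement on each edge.* For a character $\chi$ of $G_e$, put $E_\chi=\big(\mathbb E_g\chi(g)A(g)\big)^2$. Then
$$R(f):=\mathbb E_g\,A(g+f)A(g)=\sum_\chi\chi(f)E_\chi.$$
Since $R(0)=I$, the $E_\chi$ form a measurement.

Let $f$ have any distribution independent of $g,g'$. The pair $(g+f,g'+f)$ is uniform, so (C1) gives $A(g)B(g')\approx C(g+g')\approx A(g+f)B(g'+f)$. Rearranging, and then averaging over $g$, yields
$$A(g+f)A(g)\approx B(g'+f)B(g')\approx R(f). \tag{7}$$
The left side is unitary with mean $R(f)$, so its mean squared distance from $R(f)$ is $1-\|R(f)\|^2$. For uniform $f$, Parseval's identity now gives
$$\sum_\chi\tau(E_\chi^2)\ge1-O(\epsilon). \tag{8}$$

*Step 2: the outcome lies on one fiber.* The *support* of $\chi$ is the set of fibers on whose summands it is nontrivial. Let $z\in\Omega$ be uniform. Except with probability $O(\epsilon)$,
$$Sz\in\{A(g)z,B(g')z\}\cap\{A(\tilde g)z,B(\tilde g')z\}.$$
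The pairs $(g,\tilde g')$ and $(\tilde g,g')$ are uniform, and the $C$ variables have no fixed points. So (C1) excludes $A(g)z=B(\tilde g')z$ and $A(\tilde g)z=B(g')z$, again except with probability $O(\epsilon)$.

Outside these exceptions, $z$ is fixed by $V=A(\tilde g)A(g)$ or by $V'=B(\tilde g')B(g')$. Hence $\mathbb E\,\tau\big((I-V)^*(I-V')\big)=O(\epsilon)$. By (7),
$$\mathbb E\,\tau\big((I-R(hf))(I-R(\bar hf'))\big)=O(\sqrt\epsilon).$$
The average of $I-R(hf)$ over $f$ is the sum of the $E_\chi$ whose support meets $h$. Every term $\tau(E_\chi E_{\chi'})$ is nonnegative. A support with at least two fibers meets both $h$ and $\bar h$ with probability at least $1/2$. Keeping only the terms with $\chi=\chi'$ gives
$$\sum_{|\operatorname{supp}\chi|\ge2}\tau(E_\chi^2)=O(\sqrt\epsilon). \tag{9}$$

*Step 3: the outcome is an accepted answer.* Call $\chi$ *odd* if $\chi(\mathbf 1)=-1$. The affine functions on a fiber with $q$ points have $q$ odd characters, namely the evaluations at its points. Thus the odd characters supported on one fiber are exactly $\chi_w(g)=(-1)^{g(w)}$ for $w\in D_e$. Write $E_w=E_{\chi_w}$.

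Since $J$ is a matching, $\Pi=(I-J)/2$ is a projection with $\tau(\Pi)=1/2$. By (C4), $R(\mathbf 1)\approx J$. So
$$\sum_{\chi\text{ odd}}E_\chi=\frac{I-R(\mathbf 1)}2\approx\Pi.$$
Together with (8) and (9), this gives
$$\sum_w\tau(E_w^2)\ge\tfrac12-O(\sqrt\epsilon),\qquad \sum_w\tau\big(E_w(I-\Pi)\big)=O(\sqrt\epsilon).$$
For $0\preceq E\preceq I$, splitting $E$ into blocks shows that $\|\Pi E\Pi\|^2\ge\tau(E^2)-2\tau(E(I-\Pi))$. Let $\tau'=2\tau$ be the normalized trace on the range of $\Pi$. Then
$$\sum_{w\in D_e}\tau'\big((\Pi E_w\Pi)^2\big)\ge1-O(\sqrt\epsilon). \tag{10}$$

*Step 4: a measurement at each vertex.* For a character $\psi$ of $G_x$, put $F^x_\psi=\big(\mathbb E_k\psi(k)B_x(k)\big)^2$. As in Step 1, this is a measurement, and (C3) gives $A(g+f)A(g)\approx B_x(k+f)B_x(k)$ for uniform $f\in G_x$. Take the inner product of the two sides and average over $g,k,f$. This gives
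$$\sum_\chi\tau\big(E_\chi F^x_{\chi|x}\big)\ge1-O(\epsilon), \tag{11}$$
where $\chi|x$ is the character that $\chi$ induces on $G_x$.

Decode $\psi$ as $u\in D_x$ if it is evaluation at $u$, and as $0$ if it is no evaluation. Group the $F^x_\psi$ by the decoding of $\psi$, and the $E_\chi$ by the decoding of $\chi|x$. Compress both to the range of $\Pi$, obtaining measurements $\bar F^x$ and $\bar E^{e,x}$ indexed by $D_x$. Grouping cannot decrease the agreement in (11), and compression at most doubles $d$. By (6),
$$d(\bar E^{e,x},\bar F^x)=O(\sqrt\epsilon).$$

We have $\bar E^{e,x}_u\succeq\sum_{w:\,w_x=u}\Pi E_w\Pi$. So (10) shows that both
$$\sum_{w\in D_e}\tau'\big(\bar E^{e,x}_{w_x}\bar E^{e,y}_{w_y}\big)\qquad\text{and}\qquad\sum_u\tau'\big(\bar E^{e,x}_u\bar E^{e,x}_u\big)$$
are at least $1-O(\sqrt\epsilon)$. In either measurement argument, each expression has the form $\sum_u\tau'(X_uK_u)$ with $0\preceq K_u\preceq I$. It is therefore 1-Lipschitz for $d$, and both bounds also hold for the $\bar F^x$.

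By the second bound, Lemma 4 and (6), there are projective measurements $P^x$ with $d(\bar F^x,P^x)=O(\epsilon^{1/8})$ on average. By the first bound, their value (5) is $1-O(\epsilon^{1/8})$. Lemma 3 then bounds $\epsilon$ below by an absolute positive constant.

### Bounding the occurrences

Replace a variable with $q$ occurrences by $q$ copies, one for each occurrence. Connect the copies by a graph of degree $O(1)$ in which every set of at most $q/2$ vertices has at least as many outgoing edges as vertices. Such expanders exist for every $q$ and can be found by search. For each edge $\{v,v'\}$, add the constraints $(v,b,c,v)$ and $(v',b,c,v')$ with two fresh variables $b,c$. The number of constraints grows by a factor $O(1)$, and every variable now occurs $O(1)$ times.

An assignment of error zero extends to the new system. Give all copies the same matching. Since $4$ divides $|\Omega|$, we can group its pairs in twos and let $b,c$ be the other two matchings of each group.

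Conversely, take any assignment to the new system. If both added constraints hold at $z$, then $v$ and $v'$ agree at $bz$. So the number of points where $v$ and $v'$ differ is at most the number of violations of these two constraints.

At a fixed point of $\Omega$, expansion shows that the number of copies differing from the most common value is at most twice the number of disagreeing edges. By averaging, some copy has total disagreement with all the other copies at most four times the total disagreement along the edges. Assign this copy to the original variable. Changing a matching at one point changes the status of a constraint at $O(1)$ points. The resulting assignment to the original system therefore has at most a constant times as many violations. The absolute gap is preserved. ∎
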